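\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\p}{\hat{p}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tn}{\tilde{t}}

\title{A Short Proof of the SHAP-XRT Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of machine learning models are often explained with Shapley values, whereas statisticians assess features with $p$-values. The main theorem of Teneggi, Bharti, Romano, and Sulam links the two: each marginal contribution in the Shapley value bounds, from above and from below, the expected $p$-value of a randomization test called SHAP-XRT. Their proof combines the inequalities of Markov, Paley--Zygmund, and Bhatia--Davis. In this work, we obtain both bounds at once from the fact that adding $1$ to a number in $[-1,0]$ gives a number in $[0,1]$. The proof consists of one identity and one expectation. It also improves the quadratic lower bound to a linear one, which we show to be best possible, and it applies to every single run of the test.
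\end{abstract}

\section{Introduction}
Complex predictors seldom reveal which inputs drive their decisions. A common remedy is to score every feature by its Shapley value \citep{shapley,lundberg}, a weighted average of the changes in prediction caused by revealing that feature. A score, however, carries no guarantee against false discoveries. Such guarantees come from hypothesis tests, for example the Conditional Randomization Test (CRT) \citep{candes} and its adaptations to individual predictions \citep{burns}.

\citet{xrt} connected these approaches through the Shapley Explanation Randomization Test (SHAP-XRT). Let $\gamma$ be an expected marginal contribution, and let $p$ be the expected $p$-value of the corresponding test. Their main result \citep[Theorem~2]{xrt} gives bounds for every number of null draws. As this number grows, they become $p \leq 1-\gamma$ and, for negative contributions, $p \geq \gamma^2$. The two bounds have different shapes and separate proofs, which prompts a question:
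\begin{equation*}
\text{\emph{Is there a single reason for both bounds?}}
\end{equation*}
We show that there is, and that the square comes from the method of proof.

\subsection{Related work}
The Shapley value has been compared with conditional independence in several settings. \citet{ma} do so for Bayesian networks, and \citet{minshap} test for redundant features by replacing the average over subsets with a minimum. \citet{bet} carry the SHAP-XRT null hypothesis over to semantic concepts. Expected $p$-values have long been used to evaluate tests \citep{dempster,sackrowitz}.

Closest to this work is the original proof \citep[Appendix~A.2]{xrt}, the only earlier proof of the theorem that we know of. It expresses $p$ through $\Prob[\Gamma \leq 0]$, where $\Gamma$ is the random marginal contribution, and estimates this probability in two lemmas. The upper estimate is Markov's inequality for $1-\Gamma$. The lower estimate is a second-moment argument, which applies the Paley--Zygmund inequality and then removes the variance with the Bhatia--Davis inequality.

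The elementary facts behind our proof are classical. For $u \in [-1,1]$, the inequality $\bm{1}[u \leq 0] \leq 1-u$ is the pointwise form of the Markov step just described, so our upper bound rests on the same idea as the original one. The inequality $\bm{1}[u \leq 0] \geq -u$ is the pointwise form of a case of the reverse Markov inequality (see, e.g., \citep[Lemma~B.1]{ssbd}). What we add is the observation that this pair, read as one statement, proves the whole theorem.

\subsection{Contributions}
We derive the main theorem of \citep{xrt}, under its original hypotheses and for every number of null draws, from
\begin{equation}
\label{eq:shift}
u + \bm{1}[u \leq 0] \in [0,1] \qquad \text{for all } u \in [-1,1].
\end{equation}
The first term is what the Shapley value averages, and the second is what the $p$-value counts. Summing over the null draws and taking an expectation gives both bounds, with no variance, auxiliary lemma, or cited inequality. The same argument replaces $\gamma^2$ with $\lvert\gamma\rvert$ in the lower bound. Separately from the proof, we give examples which show that the resulting bounds cannot be improved.

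\section{Background}
We follow the setting of \citep{xrt}, with lighter notation. Let $(X,Y) \sim \D$ be an input in $\X \subset \R^n$ with a binary response, and let $f:\X \to [0,1]$ be a fixed measurable predictor. We write $[n] \coloneqq \{1,\dots,n\}$ and fix the sample $x$ whose prediction is to be explained.

\subsection{The Shapley value}
For $C \subseteq [n]$, let $\tX_C$ follow the conditional distribution of $X$ given $X_C = x_C$. That is, the features in $C$ keep their observed values and the others are resampled. For $j \in [n]$ and $C \subseteq [n]\setminus\{j\}$, the random and the expected marginal contributions of $j$ to $C$ are
\begin{equation}
\Gamma_{j,C} \coloneqq f(\tX_{C\cup\{j\}}) - f(\tX_C)
\qquad\text{and}\qquad
\gamma_{j,C} \coloneqq \E[\Gamma_{j,C}].
\end{equation}
Both lie in $[-1,1]$.

\begin{definition}[Shapley value \citep{shapley,lundberg}]
The Shapley value of feature $j$ for the prediction $f(x)$ is
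\begin{equation}
\phi_j(x,f) \coloneqq \sum_{C \subseteq [n]\setminus\{j\}} w_C\,\gamma_{j,C},
\qquad w_C \coloneqq \frac{1}{n}\binom{n-1}{\lvert C\rvert}^{-1}.
\end{equation}
\end{definition}

The weights add up to $1$, since each of the $n$ possible sizes of $C$ has total weight $1/n$.

\subsection{The Shapley Explanation Randomization Test (SHAP-XRT)}
SHAP-XRT tests the null hypothesis that $f(\tX_{C\cup\{j\}})$ and $f(\tX_C)$ have the same distribution. In general, it applies a statistic $T$ to batches of $L$ predictions. The main theorem of \citep{xrt} concerns $L=1$ with $T$ the identity, which is the following procedure.

\begin{definition}[SHAP-XRT \citep{xrt}]
Given an integer $K \geq 1$, draw independently a test statistic $t$ distributed as $f(\tX_{C\cup\{j\}})$ and null statistics $\tn^{(1)},\dots,\tn^{(K)}$ distributed as $f(\tX_C)$. The $p$-value and the expected $p$-value are
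\begin{equation}
\label{eq:pvalue}
\p_{j,C} \coloneqq \frac{1}{K+1}\left(1 + \sum_{k=1}^K \bm{1}[\tn^{(k)} \geq t]\right)
\qquad\text{and}\qquad
p_{j,C} \coloneqq \E[\p_{j,C}].
\end{equation}
\end{definition}

The expectation is over all $K+1$ draws. By construction, $\p_{j,C}$ and $p_{j,C}$ lie in $[1/(K+1),1]$.

\section{Bounding $p$-values via the Shapley value}
With these definitions in place, we state the bounds for one marginal contribution and then for the Shapley value as a whole.

\subsection{One inequality for both bounds}
In the next statement, \cref{eq:upper} and \cref{eq:lower} without its second member are exactly \citep[Theorem~2]{xrt}.

\begin{theorem}
\label{thm:main}
For every predictor $f:\X \to [0,1]$, sample $x$, feature $j \in [n]$, subset $C \subseteq [n]\setminus\{j\}$, and number of null draws $K \geq 1$,
\begin{equation}
\label{eq:main}
1 \leq (K+1)\,p_{j,C} + K\gamma_{j,C} \leq K+1.
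\end{equation}
In particular,
\begin{equation}
\label{eq:upper}
0 \leq p_{j,C} \leq 1 - \frac{K}{K+1}\,\gamma_{j,C},
\end{equation}
and, whenever $\gamma_{j,C} < 0$,
\begin{equation}
\label{eq:lower}
\frac{1 + K\gamma_{j,C}^2}{K+1} \leq \frac{1 + K\lvert\gamma_{j,C}\rvert}{K+1} \leq p_{j,C} \leq 1.
\end{equation}
\end{theorem}

The complete proof is in \cref{proof:main}. It uses only that each difference $t - \tn^{(k)}$ lies in $[-1,1]$ and has mean $\gamma_{j,C}$. Ties are allowed, and the independence of the draws plays no role. We now record three consequences.

\paragraph{Behavior on a single run.}
The proof takes an expectation only at the end. Hence \cref{eq:main} also holds on every run of the test, with $\p_{j,C}$ in place of $p_{j,C}$ and the empirical contribution $\hat\gamma_{j,C} \coloneqq t - \frac{1}{K}\sum_{k=1}^K \tn^{(k)}$ in place of $\gamma_{j,C}$.

\paragraph{Behavior as a function of $L$.}
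Suppose that $t$ and each $\tn^{(k)}$ are means of $L$ predictions from their respective distributions. Their differences still lie in $[-1,1]$ and have mean $\gamma_{j,C}$. So \cref{thm:main} holds unchanged for every $L \geq 1$ when $T$ is the mean.

\paragraph{Implications of \cref{thm:main}.}
For a significance level $\alpha \in (0,1)$:
\begin{enumerate}
\item if $\gamma_{j,C} \geq \frac{K+1}{K}(1-\alpha)$, then $p_{j,C} \leq \alpha$;
\item if $\gamma_{j,C} \leq -\alpha$, then $p_{j,C} \geq \frac{1+K\alpha}{K+1} > \alpha$.
\end{enumerate}
The second threshold is $-\sqrt{\alpha}$ in \citep{xrt}, so at level $0.05$ it moves from about $-0.224$ to $-0.05$. These statements concern the expected $p$-value. When $\hat\gamma_{j,C}$ meets one of the two conditions, the same conclusion holds for the realized $p$-value.

\subsection{The Shapley value and the global test}
To test whether the null hypotheses of feature $j$ hold for all subsets $C$ simultaneously, \citet{xrt} use the averaging rule of \citet{vovk} and set $\p_j \coloneqq 2\sum_{C \subseteq [n]\setminus\{j\}} w_C\,\p_{j,C}$. Since \cref{eq:main} is linear and has no condition on the sign of $\gamma_{j,C}$, both of its sides pass to this average.

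\begin{corollary}
\label{cor:global}
The expected global $p$-value $p_j \coloneqq \E[\p_j]$ satisfies
\begin{equation}
\frac{2\left(1 - K\phi_j(x,f)\right)}{K+1} \leq p_j \leq 2\left(1 - \frac{K}{K+1}\,\phi_j(x,f)\right).
\end{equation}
\end{corollary}

See \cref{proof:global} for the proof. The right-hand inequality recovers \citep[Corollary~1]{xrt}, and the left-hand one is its counterpart for negative Shapley values.

\section{Examples}
Predictors that read a single feature already show that \cref{thm:main} is sharp.

\begin{proposition}
\label{prop:sharp}
Let $n,K \geq 1$, $j \in [n]$, and $\gamma \in (-1,1)$, and let $q$ satisfy
\begin{equation}
\max\{0,-\gamma\} < q \leq \min\{1,1-\gamma\}.
\end{equation}
There are a distribution $\D$, a predictor $f:[0,1]^n \to [0,1]$, and a sample $x$ with $\Prob[X=x]>0$ such that, for every $C \subseteq [n]\setminus\{j\}$,
\begin{equation}
\gamma_{j,C} = \gamma \qquad\text{and}\qquad p_{j,C} = \frac{1+Kq}{K+1}.
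\end{equation}
\end{proposition}

The construction is in \cref{proof:sharp}. For a given $\gamma \in (-1,1)$, \cref{eq:main} and the range $[1/(K+1),1]$ confine $p_{j,C}$ to an interval, and these examples realize all of it except the left endpoint. Thus no better bounds in terms of $\gamma_{j,C}$ and $K$ alone exist. For instance, when $K=99$ and $\gamma_{j,C}=-0.2$, the quadratic bound gives $p_{j,C} \geq 0.0496$. The linear bound gives $p_{j,C} \geq 0.208$, which is the exact infimum.

\section{Conclusion}
The upper and lower SHAP-XRT bounds are the two ends of one interval: a marginal contribution plus the indicator that it is nonpositive always lies between $0$ and $1$. This observation removes the second-moment argument from the original proof and yields the optimal form of the theorem. Any tighter link between the Shapley value and these tests must use more information about the predictor or the data.

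\appendix
\section{Proofs}

\subsection{Proof of \cref{thm:main}}
\label{proof:main}

\begin{proof}
Each difference $u_k \coloneqq t - \tn^{(k)}$ lies in $[-1,1]$ and has mean $\gamma_{j,C}$. By the definition of $\p_{j,C}$,
\begin{equation}
(K+1)\,\p_{j,C} + \sum_{k=1}^K u_k = 1 + \sum_{k=1}^K \bigl(u_k + \bm{1}[u_k \leq 0]\bigr).
\end{equation}
Every summand on the right lies in $[0,1]$: it equals $u_k$ if $u_k \in (0,1]$, and $u_k+1$ if $u_k \in [-1,0]$. So the left-hand side lies in $[1,K+1]$, and so does its expectation $(K+1)\,p_{j,C} + K\gamma_{j,C}$. This is \cref{eq:main}. Solving for $p_{j,C}$ gives \cref{eq:upper,eq:lower}, because $0 \leq p_{j,C} \leq 1$ and $-\gamma = \lvert\gamma\rvert \geq \gamma^2$ for $\gamma \in [-1,0)$.
\end{proof}

\subsection{Proof of \cref{cor:global}}
\label{proof:global}

\begin{proof}
Multiply \cref{eq:main} by $w_C$ and sum over $C \subseteq [n]\setminus\{j\}$. As the weights are positive and add up to $1$,
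\begin{equation}
1 \leq (K+1)\,\frac{p_j}{2} + K\phi_j(x,f) \leq K+1.
\end{equation}
It remains to solve for $p_j$.
\end{proof}

\subsection{Proof of \cref{prop:sharp}}
\label{proof:sharp}

\begin{proof}
By assumption, $q$ and $\gamma+q$ both lie in $(0,1]$. Choose $0 < \epsilon < \min\{q,\gamma+q\}$ and set
\begin{equation}
a \coloneqq \frac{\gamma+q-\epsilon}{1-\epsilon} \in (0,1].
\end{equation}
Let $X$ have independent coordinates, with
\begin{equation}
X_j \sim (1-q)\,\delta_0 + \epsilon\,\delta_a + (q-\epsilon)\,\delta_1,
\end{equation}
where $\delta_s$ is the point mass at $s$, and with the other coordinates uniform on $\{0,1\}$. Take $f(z) = z_j$ and $Y \mid X \sim \text{Bernoulli}(f(X))$. Let $x_j = a$ and $x_i = 0$ for $i \neq j$, so that $\Prob[X=x]>0$.

For every $C \subseteq [n]\setminus\{j\}$, we have $t = a$, while each $\tn^{(k)}$ is distributed as $X_j$. Therefore
\begin{equation}
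\gamma_{j,C} = a - \epsilon a - (q-\epsilon) = \gamma
\qquad\text{and}\qquad
\Prob[\tn^{(k)} \geq t] = \epsilon + (q-\epsilon) = q.
\end{equation}
Substituting into \cref{eq:pvalue} gives $p_{j,C} = (1+Kq)/(K+1)$.
\end{proof}

\end{document}
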